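\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Expressivity of ParFam at Every Depth --\\ Uniform Asymptotics via Nested Radicals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many algorithms for symbolic regression limit the nesting of non-rational functions. For their algorithm ParFam, Scholl, Bieker, Hauger, and Kutyniok measured the cost of this restriction by counting expression trees of complexity $l$ without nested unary operators. We count the trees with nesting depth at most $h$. Our formula has relative error $O(1/l)$, uniformly in $h$ and in the number $n$ of variables, whereas earlier formulas require both to be fixed. It involves a single new function, built from the iteration of $x^2+\alpha$. As a consequence, we find how many layers a random formula needs. For large $n$, a fixed number $h$ of layers covers most trees up to complexity of order $n^{2-2^{-h}}$. At complexity of order $n^2$ one needs $\log_2\log n+O(1)$ layers, with limit laws governed by the Green function of the Mandelbrot set. Beyond this scale a shifted theta law holds.
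\end{abstract}

\section{Introduction}

Algorithms for symbolic regression (SR) search for a closed formula that explains a data set. To keep the search feasible, they often limit how deeply functions such as $\exp$ and $\sin$ may be nested. ParFam \cite{parfam} uses one layer of such functions between two rational layers, and so allows no nesting at all.

To measure what is lost, Scholl et al.\ \cite{parfam} count expression trees with $l$ internal nodes over $n$ variables, $k$ unary operators, and $b$ binary operators. By their main theorem, the number of trees with at most one unary node on each path from the root has the form
\begin{equation}\label{eq:source}
x_1^{-l}\big(A_0l^{-3/2}+A_1l^{-5/2}+O(l^{-7/2})\big)
\end{equation}
for fixed $n,k,b$. They also note that more layers could be added. How many are needed? This cannot be read off from formulas with fixed parameters, since any fixed depth covers an exponentially small fraction of all trees as $l\to\infty$. The depth and the number of variables have to be allowed to grow with $l$.

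In this paper, we prove a formula that permits this, with no condition on their rate of growth. The results are stated in Section~\ref{sec:expr} and proved in Appendix~\ref{app}.

\paragraph{Our Contributions}
\begin{enumerate}
\item An asymptotic formula for the number of trees covered by $h$ layers, with relative error $O(1/l)$ uniformly in all $h\ge0$ and all $n,k,b$ with $k=O(bn)$ (Theorem~\ref{thm:main}).
\item An expansion to all orders with a uniform remainder, which contains \eqref{eq:source} as a special case (Theorem~\ref{thm:exp}).
\item The covered fraction of trees, up to constant factors for all $l$ and $h$ and asymptotically in three regimes (Theorem~\ref{thm:ratio}), and the resulting laws for the number of layers needed (Corollary~\ref{cor}).
\end{enumerate}

\paragraph{Related work}
The tree model goes back to Lample and Charton \cite{lample}. The closest work is that of Bodini, Gardy, Gittenberger, and Go\l\k{e}biewski \cite{bodini} on trees of \textbf{bounded unary height}. Measuring size by the total number of nodes, they write the generating function as a nested radical and obtain the asymptotics $C_h\tilde\rho_h^{-l}l^{-3/2}$ for each fixed $h$. Our starting point and our treatment of bounded parameters follow their approach. They do not let $h$ grow, and they leave open whether $\tilde\rho_h\to1/3$ \cite[Remark 4]{bodini}. Appendix~\ref{app:ratio} shows that $\tilde\rho_h=1/3+\pi^2/(9h^2)+O(h^{-3})$.

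The \textbf{ordinary height} of simple families of trees was analyzed by iteration near a singular fixed point in \cite{fo,fgor}, and its theta limit law is classical. There the weights are fixed, and for bounded degrees each height bound gives a polynomial generating function. Here each bound gives an algebraic function with its own branch point, and unary nodes may be arbitrarily rare.

Rare unary nodes resemble \textbf{rare mutations} in a critical branching process. Durrett, Schmidt, and Schweinsberg \cite[Lemma 4.1]{dss} show that, at mutation rate $u\to0$, some lineage collects a fixed number $j$ of mutations with probability about $u^{1-2^{-j}}$. The same mechanism produces our exponents $2-2^{-h}$. Bertoin \cite{bertoin} describes the mutant families on the scale corresponding to $l\asymp n^2$. These results do not condition on the size of the tree.

From \textbf{complex dynamics} we borrow the Green function of Douady and Hubbard \cite{dh}. We also use Boll's observation that $0$ needs about $\pi/\sqrt\eps$ steps to escape under $x^2+1/4+\eps$, proved in \cite{kleb} and generalized in \cite{bss}. Lemma~\ref{lem:orbit}(d) is a version of this known estimate.

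\section{Methods}

We first describe the trees to be counted and the functions that enter the answer. Then we state the results.

\subsection{ParFam with $h$ Layers}

Starting from the variables, let each layer append finitely many values $g(Q)$, where $g$ is a unary operator and $Q$ is a rational function of the values from earlier layers. The output is a rational function of all values. ParFam is the case of one layer.

The \emph{unary height} of a plane unary-binary tree is the largest number of unary nodes on a path from the root to a leaf. A tree of unary height at most $h$ can be evaluated with $h$ layers. Let $c_{l,h}$ count these trees with $l$ internal nodes, where leaves, unary nodes, and binary nodes have $n$, $k$, and $b$ possible labels. Let $d_l$ count all trees with $l$ internal nodes. The sequence $c_l$ of \cite{parfam} is $c_{l,1}$.

Put
\[
\beta=\frac{bn}{k},\qquad m=\beta+\tfrac12,\qquad t_\pm=m\pm\sqrt{\beta^2+\beta},\qquad a(t)=t(2m-t),
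\]
so that $a(t)-\frac14=(t_+-t)(t-t_-)$. For large real $t$ define
\begin{equation}\label{eq:rec}
y_{-1}(t)=t,\qquad R_h(t)=y_{h-1}(t)-a(t),\qquad y_h(t)=\sqrt{R_h(t)}.
\end{equation}
As $t$ decreases, $y_h$ first vanishes at a point $t_h<t_+$. We set
\[
a_h=a(t_h),\quad \rho_h=\frac1{2kt_h},\quad \lambda_h=2t_h(t_h-m),\quad \delta_h=\log\frac{t_+}{t_h},\quad L_h=\frac1{\beta\delta_h^{3/2}},
\]
and define $\rho_\infty,\lambda_\infty$ in the same way from $t_+$. In the notation of \cite{parfam}, $\rho_1=x_1$ and $\rho_\infty=r_2$. For fixed parameters, the usual singularity analysis approximates $c_{l,h}$ by
\[
M_{l,h}=\frac{k}{2b}\sqrt{\frac{t_hR_h'(t_h)}{\pi l^3}}\;\rho_h^{-l}.
\]

\subsection{The Correction Function}

When the parameters vary with $l$, the term $M_{l,h}$ can be wrong by an unbounded factor. To describe this factor, let $\alpha>1/4$ and consider the sequence $p_0=0$, $p_{i+1}=p_i^2+\alpha$, which increases to infinity. For $r\ge0$ let
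\begin{equation}\label{eq:Y}
Y_\alpha(r)=\lim_{N\to\infty}\sqrt{r-\alpha+\sqrt{r-\alpha+\dots+\sqrt{r-\alpha+p_N}}}\qquad(N\text{ roots}).
\end{equation}
We define $\Phi(\cdot,\alpha)$ as the continuous function on $(0,\infty)$ with
\[
Y_\alpha'(r)=\int_0^\infty e^{-rs}\,\frac{\Phi(s,\alpha)}{2\sqrt{\pi s}}\,ds\qquad(r>0).
\]
Appendix~\ref{app} shows that $Y_\alpha$ and $\Phi$ exist and that $\Phi>0$. Neither depends on $h,n,k$, or $b$. We also need
\[
W(\alpha)=\sum_{j\ge0}\frac1{2^jp_1\cdots p_j},\qquad G(\alpha)=\lim_{j\to\infty}\frac{\log p_{j+1}}{2^j},\qquad \Theta(x)=\frac{4x^{3/2}}{\sqrt\pi}\sum_{j\ge1}j^2e^{-j^2x}.
\]
Here $G$ is the Green function of the Mandelbrot set, which is an increasing bijection from $(1/4,\infty)$ to $(0,\infty)$. Note that $\Theta(x)\to1$ as $x\downarrow0$.

\subsection{Expressivity at Every Depth}\label{sec:expr}

\emph{Throughout, we fix any $K\ge1$ and assume $k\le Kbn$. The constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $K$, unless stated otherwise.}

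\begin{theorem}\label{thm:main}
For all $l\ge1$ and $h\ge0$,
\[
c_{l,h}=M_{l,h}\,\frac{\Phi(l/\lambda_h,\,a_h)}{\sqrt{W(a_h)}}\,\Big(1+O\Big(\frac1l\Big)\Big).
\]
If $t_h\le m$, which requires $k\ge2bn$ and $h=O(1)$, the fraction is to be read as $1$.
\end{theorem}

The order of the error cannot be lowered. Indeed, $c_{l,0}$ is a multiple of a Catalan number, so $c_{l,0}/M_{l,0}=1-9/(8l)+O(l^{-2})$, while for $h=0$ the fraction tends to $1$ as $\beta\to\infty$. Beyond the scale $L_h$, the correction can be replaced by a series in $1/l$.

\begin{theorem}\label{thm:exp}
There are numbers $e_j=e_j(h,\beta)=O_j(L_h^j)$ such that, for all $J\ge1$, $h\ge0$, and $l\ge L_h$,
\[
c_{l,h}=M_{l,h}\Big(1+\sum_{j=1}^{J-1}\frac{e_j}{l^j}+O_J\big((L_h/l)^J\big)\Big).
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. The case $h=1$, $J=2$ with fixed $n,k,b$ is \eqref{eq:source}. We now turn to the covered fraction, whose behavior depends on
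\[
\eta=h-\log_2\log(2+2\beta).
\]

\begin{theorem}\label{thm:ratio}
For all $l\ge1$ and $h\ge0$,
\begin{equation}\label{eq:two}
\frac{c_{l,h}}{d_l}\asymp e^{-l\delta_h}\big(1+\delta_h\min\{l,L_h\}\big)^{3/2}.
\end{equation}
Moreover, let $l\to\infty$, with $h,n,k,b$ depending on $l$.
\begin{enumerate}
\item[(a)] If $\eta\to-\infty$, then $\delta_h\sim(2\beta)^{2^{-h}-2}$ and $c_{l,h}/d_l\sim e^{-l\delta_h}$.
\item[(b)] If $\eta\to\eta_0\in\mathbb R$ and $l/(2\beta)^2\to s\in(0,\infty)$, then
\[
c_{l,h}/d_l\to e^{-s(\alpha-1/4)}\,\Phi(s,\alpha),\qquad\text{where }G(\alpha)=2^{-\eta_0}.
\]
\item[(c)] If $\eta\to+\infty$, then $\delta_h=\dfrac{\pi^2}{\lambda_\infty\eta^2}\big(1+O(1/\eta)\big)$. If also $l=o(\beta^2\eta^3)$, then $c_{l,h}/d_l\sim\Theta(l\delta_h)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $H$ be the unary height of a uniformly random tree of complexity $l\to\infty$.
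\begin{enumerate}
\item[(a)] If $\beta=l^{\vartheta+o(1)}$ with $\vartheta>1/2$, and $x=\log_2\frac{\vartheta}{2\vartheta-1}$ is not an integer, then $\mathbb P(H=\lceil x\rceil)\to1$.
\item[(b)] If $\beta\asymp\sqrt l$, then $H-\log_2\log l$ is bounded in probability. Theorem~\ref{thm:ratio}(b) gives the limit laws along subsequences.
\item[(c)] If $\beta=o(\sqrt l)$, then for every $x>0$,
\[
\mathbb P\Big(H\le\log_2\log(2+2\beta)+x\sqrt{l/\lambda_\infty}\Big)\to\Theta(\pi^2/x^2).
\]
\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app:ratio}. For ParFam itself, Theorem~\ref{thm:ratio}(a) gives the threshold: if $l\to\infty$ and $l\sim x(2bn/k)^{3/2}$, the covered fraction tends to $e^{-x}$. Table~\ref{tab} continues an example of \cite{parfam}, where the value $0.9799$ was found for $h=1$. In that case the precise asymptotics is $c_{l,1}/d_l\sim Ae^{-l\delta_1}$ with $A=(t_1R_1'(t_1)/\lambda_\infty)^{1/2}\approx1.06$.

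\begin{table}[ht]
\centering
\caption{The parameter $a_h$ and the exponential rate of $c_{l,h}/d_l$ for $n=4$, $k=3$, $b=4$.}\label{tab}
\begin{tabular}{cccccc}
\toprule
$h$&0&1&2&3&4\\ \midrule
$a_h$&10.667&2.915&1.355&0.845&0.622\\
$e^{-\delta_h}$&0.9160&0.9799&0.9918&0.9956&0.9972\\ \bottomrule
\end{tabular}
\end{table}

\section{Discussion and Conclusion}

One function of two variables makes the classical counting formula valid for all depths and all numbers of variables. For SR, it shows that the first layers matter most. With fixed operators and many variables, one, two, and three layers reach complexities of order $n^{3/2}$, $n^{7/4}$, and $n^{15/8}$, but no fixed depth reaches $n^2$.

\paragraph{Limitations}
As in \cite{parfam}, we count trees rather than the functions they define, and we do not bound the width of a layer or the degrees of the rational functions. The implied constants are not computed, and they are not uniform as $k/(bn)\to\infty$.

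\paragraph{Future Work}
It would be useful to impose bounds on width and degree together with the bound on depth, and to count formulas up to algebraic identities.

\appendix
\section{Expressivity at every depth}\label{app}

The plan is to compare $y_h$ near $t_h$ with the infinite radical \eqref{eq:Y}, and then to extract coefficients along a Hankel contour, as in singularity analysis \cite[Chapter VI]{fs}. We first state six lemmas and then give the proofs. The letters $\kappa,\kappa'$ denote small positive constants, depending at most on $K$, whose values may change.

Splitting a tree at its root shows that $C_h(z)=\sum_lc_{l,h}z^l$ satisfies
\[
C_h=n+kzC_{h-1}+bzC_h^2,\qquad C_{-1}=0.
\]
Let $v_h(t)=\frac bkC_h(\frac1{2kt})$. Then $2tv_h=2\beta t+v_{h-1}+v_h^2$, so $y_h=t-v_h$ satisfies \eqref{eq:rec}. The coefficients of $v_h$, as a series in $1/t$, are nonnegative and are polynomials in $\beta$. We treat $\beta\ge1/K$ as a real parameter. The corresponding series for all trees is
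\[
v_\infty(t)=t-\tfrac12-\sqrt{(t-t_+)(t-t_-)}.
\]
Note that $t_+\asymp\beta$ and $m/t_+\le1-1/(K+2)$.

\begin{lemma}\label{lem:sing}
We have $2\beta=t_0<t_1<\dots<t_+$, and $v_h$ converges for $|t|\ge t_h$. The function $R_h$ is analytic for $|t|>t_{h-1}$, where $t_{-1}=0$. Its only zero in $|t|\ge t_h$ is the simple zero $t_h$. If $(h+1)\beta>K+2$, then $1-t_h/t_+\le1/((h+1)\beta)$.
\end{lemma}

\begin{lemma}\label{lem:cont}
There is $\theta=\theta(K)<1$, with $\theta t_+-m\asymp\beta$, such that every $y_h$ continues analytically to $\{|t|>\theta t_+\}\setminus[0,t_h]$ and satisfies $|y_h(t)|\lesssim|t|$ there. For $\Re t>m$ the continuation is given by \eqref{eq:rec} with principal roots.
\end{lemma}

The next three lemmas concern an arbitrary $\alpha>1/4$ and do not involve $K$. We write $Y=Y_\alpha$, $W=W(\alpha)$, and
\[
\eps=\alpha-\tfrac14,\qquad\omega=\eps^{3/2},\qquad q(x)=(x-\tfrac12)^2+\eps,\qquad u_i=p_i-\tfrac12.
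\]
For $i\ge1$ let $\Pi_i=\prod_{\nu=1}^{i-1}2p_\nu$ and $w_i=\Pi_i\sum_{j>i}\Pi_j^{-1}$. Then
\[
p_{i+1}-p_i=q(p_i),\qquad2p_iw_i=1+w_{i+1},\qquad W=1+w_1.
\]

\begin{lemma}\label{lem:orbit}
\begin{enumerate}
\item[(a)] For $1\le i\le j$, we have $\dfrac{p_i\,q(p_j)}{p_j\,q(p_i)}\le\dfrac{\Pi_j}{\Pi_i}\le\dfrac{q(p_j)}{q(p_i)}$.
\item[(b)] If $u_i>0$, then $w_i\le1/(2u_i)$ and $\sum_{j\ge i}w_j/p_j\le u_i^{-2}$.
\item[(c)] We have $W\asymp1+1/\omega$ and $\sum_{j\ge1}w_j/p_j\lesssim1/\omega$.
\item[(d)] Let $\eps\le1$ and $x\ge0$. If the $I$-th iterate of $x$ under $x\mapsto x^2+\alpha$ lies in $[1,4]$, then
\[
I=\int_x^\infty\frac{d\xi}{q(\xi)}-\tfrac12\log q(x)+O(1).
\]
For $x=0$ this gives $I=\pi/\sqrt\eps+O(1)$.
\end{enumerate}
\end{lemma}

Let $\cB$ be the class of \emph{complete Bernstein functions}. These are the analytic functions on $\mathbb C\setminus(-\infty,0]$ that are nonnegative on $(0,\infty)$ and satisfy $\Im f(r)\ge0$ for $\Im r>0$. By \cite[Theorem 6.2 and Corollary 7.6]{ssv}, $\cB$ is closed under pointwise limits on $(0,\infty)$ and consists of the functions
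\begin{equation}\label{eq:rep}
f(r)=f(0)+f_1r+\int_{(0,\infty)}\frac r{r+u}\,\sigma(du),
\end{equation}
where $f(0),f_1\ge0$ and $\sigma$ is a positive measure with $\int(1+u)^{-1}\sigma(du)<\infty$. Clearly $\sqrt f\in\cB$ if $f\in\cB$. By \eqref{eq:rep}, $f'(x)$ decreases, $x^2f'(x)$ increases, and $\Im f(\ii x)\ge xf'(x)$ for $x>0$. On the sector $S=\{r\ne0:|\arg r|\le3\pi/4\}$ we have $|r+u|\ge(|r|+u)/3$, so
\begin{equation}\label{eq:B}
|f(r)-f(0)|\le3|r|f'(0),\qquad|f'(r)|\le9f'(|r|),\qquad|\Im f(r)|\le9|\Im r|f'(|r|).
\end{equation}

For $A,N\ge1$, call $T\in\cB$ an \emph{$A$-seed of level $N$} if it extends analytically to $|r|<\omega/A$ and satisfies $|T(r)-p_N|\le Aw_N|r|$ there. Its \emph{chain} is
\[
F_N=T,\qquad F_i=\sqrt{r-\alpha+F_{i+1}}\quad(0\le i<N).
\]
Since $p_{i+1}\ge\alpha$, downward induction gives $F_i\in\cB$ and $F_i(0)=p_i$.

\begin{lemma}\label{lem:seed}
For some $\kappa=\kappa(A)>0$, the functions $F_1,\dots,F_N$ are analytic on $|r|\le\kappa\omega$, and there
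\[
|F_i-p_i|\le2Aw_i|r|,\qquad\sum_{i=1}^N|F_i-p_i|/p_i\le\tfrac14.
\]
As $N\to\infty$, the chains of the constant seeds $p_N$ converge to functions $Y_i\in\cB$, with $Y_0=Y$. For $N\ge1$, we have $Y_N'(0)=w_N$, and $Y_N$ is a seed with an absolute constant $A$ and chain $Y_N,\dots,Y_0$. Moreover, $Y_\alpha(r)$ is continuous in $(\alpha,r)$, the function $Y^2$ is analytic on $|r|\le\kappa\omega$, and
\begin{equation}\label{eq:Yloc}
r\le Y(r)^2\le Wr\quad(r\ge0),\qquad Y(r)^2=Wr\big(1+O(|r|/\omega)\big)\quad(|r|\le\kappa\omega).
\end{equation}
\end{lemma}

Let $\cH_s$ be the contour that comes from infinity along $\arg r=-2\pi/3$, follows $|r|=1/s$ counterclockwise, and leaves along $\arg r=2\pi/3$. By \eqref{eq:Yloc}, the representation \eqref{eq:rep} of $Y$ has $f(0)=f_1=0$ and $\sigma\neq0$. Hence $\Phi$ exists, and
\begin{equation}\label{eq:hankel}
\frac{\Phi(s,\alpha)}{2\sqrt{\pi s}}=\int sue^{-su}\,\sigma(du)=\frac1{2\pi\ii}\int_{\cH_s}e^{sr}Y'(r)\,dr>0.
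\end{equation}

\begin{lemma}\label{lem:phi}
The function $\Phi=\Phi(s,\alpha)$ is continuous and has the following properties.
\begin{enumerate}
\item[(a)] $\Phi\asymp Y'(1/s)/\sqrt s\asymp(1+\min\{s\eps,\eps^{-1/2}\})^{3/2}$ for all $s$ and $\alpha$.
\item[(b)] $\Phi=\sqrt W\,(1+O(1/(s\omega)))$ for all $s$ and $\alpha$.
\item[(c)] $\Phi\to1$ as $\alpha\to\infty$, uniformly in $s$.
\item[(d)] $\Phi\sim e^{s\eps}\Theta(s\eps)$ if $\eps\to0$ and $s\omega\to0$.
\end{enumerate}
\end{lemma}

We return to the trees. Call $(h,\beta)$ \emph{regular} if $(h+1)\beta\ge K_0$, where $K_0=K_0(K)$ is large. In particular, we require that $t_h\ge\frac{1+\theta}2t_+$ for regular pairs, which Lemma~\ref{lem:sing} allows. For a regular pair we take $\alpha=a_h$ and $N=h+1$. Reading \eqref{eq:rec} backwards from $y_h(t_h)=0$ gives $p_N=t_h$. Thus $u_N>\beta$, $w_N\asymp1/\beta$, and $\eps<p_1\le t_h\asymp t_h-m\asymp\beta$. It follows that
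\begin{equation}\label{eq:scales}
\lambda_h\asymp\beta^2,\qquad\eps=(t_+-t_h)(t_h-t_-)\asymp\beta^2\delta_h,\qquad1/L_h\asymp\omega/\beta^2\lesssim\sqrt\eps/\beta\asymp\sqrt{\delta_h}.
\end{equation}
The function
\[
T(r)=m+\sqrt{(t_h-m)^2+r}
\]
satisfies $a(T(r))=\alpha-r$ and $|T(r)-t_h|\le|r|/(t_h-m)$. It is therefore an $A$-seed of level $N$ with $A=A(K)$. Its chain ends in $F:=F_0=y_h\circ T$. Define $\gamma$ by
\begin{equation}\label{eq:gamma}
\gamma W=(F^2)'(0)=t_hR_h'(t_h)/\lambda_h.
\end{equation}
The following comparison is the main step.

\begin{lemma}\label{lem:comp}
For regular $(h,\beta)$, we have $\gamma=1+O(\sqrt{\delta_h})$, $\gamma\in[\frac12,\frac32]$, and
\[
|F'(r)-\sqrt\gamma\,Y'(r)|\lesssim\frac{|r|}{\beta^2}\,Y'(|r|)\qquad\big(0<|r|\le\beta^2,\ |\arg r|\le2\pi/3\big).
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:sing}}

We use induction on $h$. Write $R_h/t^2=1-\phi_h$, where $\phi_h=2\beta/t+v_{h-1}/t^2$ has nonnegative coefficients in $1/t$ and a positive linear coefficient. Clearly $t_0=2\beta$. For $h\ge1$, we have $R_h(t_{h-1})=-a(t_{h-1})<0$, since $0<t_{h-1}<t_+<2m$. So $\phi_h=1$ at a unique real point $t_h>t_{h-1}$, and this zero of $R_h$ is simple. At all other points of $|t|\ge t_h$ we have $\Re\phi_h<1$.

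The series $v_h=t(1-\sqrt{1-\phi_h})$ is a composition of series with nonnegative coefficients. For $t>0$ it thus converges exactly when $t\ge t_h$. It is dominated coefficientwise by $v_\infty$, and $v_\infty(t_+)=t_+-\frac12$. Hence $t_h\le t_+$ and $y_h(t_+)\ge\frac12$, so $t_h<t_+$.

Finally, at $t=\max\{t_h,m\}$ and for $0\le j\le h$,
\[
y_{j-1}-y_j=(y_j-\tfrac12)^2+(t_+-t)(t-t_-)\ge\beta(t_+-t).
\]
Summing gives $1-t/t_+\le1/((h+1)\beta)$. If $(h+1)\beta>K+2$, this excludes $t=m$. \qed

\subsection{Proof of Lemma~\ref{lem:cont}}

Let $|t|=t_+$ and $\Re t\le m$, so that $\cos\arg t\le1-1/(K+2)$. For $j\ge0$, the first two terms of $v_j(t)$ are $\beta$ and $x_j/t$, where $\beta^2\le2x_j\le\beta^2+\beta$. Both have modulus $\asymp\beta$, and the angle between them is bounded below. Therefore $|v_j(t)|\le v_\infty(t_+)-\mu$ with $\mu=\kappa\beta$, and $|y_j(t)|\ge\frac12+\mu$.

Take a disk of radius $\kappa'\beta$ about $t$ that misses $[0,t_+]$ and on which $|t'-t|\le\mu$ and $|a(t')-a(t)|\le\mu^2$. We claim that every $y_j$ continues to this disk with $|y_j(t')-y_j(t)|\le\mu$. This holds for $j=-1$. If it holds for $j-1$, then with $y=y_j(t)$,
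\[
|R_j(t')-y^2|\le\mu+\mu^2\le|y|^2-(|y|-\mu)^2.
\]
So $R_j$ has no zero in the disk. The claim for $j$ follows from $|\sqrt{y^2+w}-y|\le|y|-\sqrt{|y|^2-|w|}$, valid for the branch through $y$.

In the two quadrants $\Re t>m$, $\Im t\ne0$, the number $\Im(-a(t))$ has the sign of $\Im t$. There the principal roots in \eqref{eq:rec} give analytic functions without zeros, which agree with the series near large real $t$.

Choose $\theta$ so close to $1$ that $\theta t_+-m\ge\beta/2$ and that the disks cover $\{\theta t_+<|t|\le t_+,\ \Re t\le m\}$. Let $\Omega=\{|t|>\theta t_+\}\setminus[0,t_+]$. Each disk and each quadrant meets $\Omega$ in a connected set that contains points with $|t|>t_+$. If $y_{j-1}$ is analytic on $\Omega$, it therefore agrees with all the local continuations, and $R_j$ has no zero in $\Omega$. As $\Omega\cup\{\infty\}$ is simply connected, $y_j=t\sqrt{R_j/t^2}$ is analytic on $\Omega$. Lemma~\ref{lem:sing} covers the remaining points of $(t_h,t_+]$. Finally, $|y_j|^2\le|y_{j-1}|+|a|$ implies $|y_j|\le\max\{|t|,1+\sqrt{|a|}\}\lesssim|t|$. \qed

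\subsection{Proof of Lemma~\ref{lem:orbit}}

(a) We have $q(p_{\nu+1})=p_{\nu+1}^2-p_\nu^2=(p_\nu+p_{\nu+1})q(p_\nu)$. Now multiply the inequalities
\[
\frac{p_\nu}{p_{\nu+1}}(p_\nu+p_{\nu+1})\le2p_\nu\le p_\nu+p_{\nu+1}\qquad(i\le\nu<j).
\]

(b) A geometric series gives $w_i\le1/(2p_i-1)$. For $j\ge i$ we have $u_{j+1}\ge u_j(1+u_j)$, so
\[
u_j^{-2}-u_{j+1}^{-2}\ge\frac{2+u_j}{u_j(1+u_j)^2}\ge\frac1{u_j(1+2u_j)}\ge\frac{w_j}{p_j}.
\]
Summing over $j\ge i$ gives the second bound.

(c) For $\eps\ge1$, apply (b) with $u_1=\eps-\frac14$. Let $\eps\le1$. For $0\le x\le4$ and $0\le\tau\le1$, we have $q'(x)^2\le4q(x)$ and $q'(x)\ge-1$. Thus
\begin{equation}\label{eq:step}
\frac{q(x+\tau q(x))}{q(x)}=1+\tau q'(x)+\tau^2q(x)\ge\big(1+\tfrac\tau2q'(x)\big)^2\ge\tfrac14,
\end{equation}
and this ratio is also bounded above. Let $I$ be the first index with $p_I\ge1$. Then $p_I\le9/4$ and $w_I\le1$. By (a), $\Pi_j\asymp q(p_j)$ for $1\le j\le I$. Using \eqref{eq:step}, we get
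\[
W=\sum_{j=1}^I\frac1{\Pi_j}+\frac{w_I}{\Pi_I}\asymp\sum_{j=0}^I\frac{p_{j+1}-p_j}{q(p_j)^2}\asymp\int_0^{p_{I+1}}\frac{dx}{q(x)^2}\asymp\frac1\omega.
\]
For $1\le j<I$, we have $w_j/p_j\le4\Pi_jW\lesssim(p_{j+1}-p_j)W$, so these terms sum to $O(W)$. By (b), the remaining terms sum to at most $4$.

(d) Expand the reciprocal and the logarithm of \eqref{eq:step}, using $q'^2\le4q$. For $0\le x\le4$ this gives
\[
\int_x^{x+q(x)}\frac{d\xi}{q(\xi)}=1-\tfrac12q'(x)+O(q(x)),\qquad\log\frac{q(x+q(x))}{q(x)}=q'(x)+O(q(x)).
\]
Add half of the second equation to the first and sum along the orbit. The errors sum to $O(1)$, since the values of $q$ are the increments of the orbit. At the final point $x_I\in[1,4]$, both $\int_{x_I}^\infty d\xi/q(\xi)$ and $\log q(x_I)$ are bounded. For $x=0$, use $\int_{\mathbb R}d\xi/q=\pi/\sqrt\eps$ and $\int_{-\infty}^0d\xi/q\le2$. \qed

\subsection{Proof of Lemma~\ref{lem:seed}}

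Put $x_i=4A|r|w_i/p_i$. By Lemma~\ref{lem:orbit}(c), we can choose $\kappa<1/A$ so that $\sum_{i\ge1}x_i\le\frac12$ for $|r|\le\kappa\omega$. We prove by downward induction that $F_i$ is analytic there and that
\[
|F_i-p_i|\le Aw_i|r|\,E_i,\qquad E_i=\prod_{j=i}^{N-1}(1+x_j)\le2.
\]
This holds for $i=N$. For $1\le i<N$, write $F_i=p_i\sqrt{1+\xi}$ with $\xi=(r+F_{i+1}-p_{i+1})/p_i^2$. Since $1+w_{i+1}=2p_iw_i$, we have $|\xi|\le2A|r|E_{i+1}w_i/p_i\le x_i$. The inequality $|\sqrt{1+\xi}-1|\le\frac12|\xi|(1+|\xi|)$ completes the step. Both asserted bounds follow.

Let $Y_i^{(N)}$ be the chain of the constant seed $p_N$. For $r\ge0$ it increases with $N$, because $Y_N^{(N+1)}\ge p_N$. For $i\ge1$, its derivative at $0$ is a partial sum of the series defining $w_i$. By concavity, $p_i\le Y_i^{(N)}(r)\le p_i+w_ir$. So the limits $Y_i$ exist and lie in $\cB$. For $i\ge1$, Vitali's theorem extends the convergence to $|r|<\kappa\omega$. Hence $|Y_i-p_i|\le2w_i|r|$ there, and $Y_i'(0)=w_i$.

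Since $Y^2=r+Y_1-p_1$, the first part of \eqref{eq:Yloc} follows. The second follows from Schwarz's lemma, as $Y^2/r$ is bounded by $2W$ on the disk and equals $W$ at $0$. Finally, $0\le Y_1-Y_1^{(N)}\le rw_N/\Pi_N=r\sum_{j>N}\Pi_j^{-1}$ for $r\ge0$. Each $\Pi_j$ is nondecreasing in $\alpha$, so the convergence is locally uniform in $(\alpha,r)$. \qed

\subsection{Proof of Lemma~\ref{lem:phi}}

\paragraph{Step 1: Real estimates.} We show that, as $\eps\to0$,
\begin{equation}\label{eq:real}
Y(r)-\tfrac12=\begin{cases}
-(1+o(1))\,2\omega/(\pi r)&\text{if }r/\omega\to\infty\text{ and }r/\eps\to0,\\
\sqrt\eps\,\big(\sqrt u\cot(\pi\sqrt u)+o(1)\big)&\text{if }1-r/\eps\to u\in(0,1),\\
\sqrt r+O(\sqrt\eps)&\text{if }r\ge\eps.
\end{cases}
\end{equation}
Let $0<r<\eps\le1$, and let $I$ be the first index with $p_I\ge1$. The $I$-th iterate of $Y(r)$ under $x\mapsto x^2+\alpha-r$ is $Y_I(r)\in[p_I,p_I+w_Ir]\subset[1,4]$. Apply Lemma~\ref{lem:orbit}(d) to this orbit and to $(p_i)$. With $v=Y(r)-\frac12$ and $\eps'=\eps-r$, we obtain
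\begin{equation}\label{eq:abel}
\int_v^\infty\frac{d\xi}{\xi^2+\eps'}-\tfrac12\log(v^2+\eps')=\frac\pi{\sqrt\eps}+O(1).
\end{equation}
In the second case of \eqref{eq:real}, the logarithm is $O(\log(1/\eps))$. Multiplying by $\sqrt{\eps'}$ gives $\operatorname{arccot}(v/\sqrt{\eps'})\to\pi\sqrt u$, as required.

In the first case, let $X=\pi/\sqrt{\eps'}-\pi/\sqrt\eps\sim\pi r/(2\omega)$. Then $X\to\infty$ and $X\sqrt\eps\to0$. The left side of \eqref{eq:abel} is decreasing in $v\ge-\frac12$. At $v=-\mu/X$, for any fixed $\mu>0$, it equals $\pi/\sqrt{\eps'}-(1+o(1))X/\mu$. Hence $v\sim-1/X$.

In the third case, let $d=\sqrt{r-\eps}$. The orbit $Y_i(r)$ is nonnegative and unbounded, so it lies above the fixed point $\frac12+d$ of $x\mapsto x^2+\alpha-r$. In particular $Y_i(\eps)\ge\frac12$. The differences $\Delta_i=Y_i(r)-Y_i(\eps)\ge0$ therefore satisfy $\Delta_i+\Delta_i^2\le d^2+\Delta_{i+1}$. If $\Delta_0>d$, they would increase, contradicting $\Delta_i\le w_ir\to0$. Thus $\frac12+d\le Y(r)\le Y(\eps)+d$. By concavity and the second case, $Y(\eps)\le2Y(2\eps/3)-Y(\eps/3)=\frac12+O(\sqrt\eps)$. This proves \eqref{eq:real}.

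\paragraph{Step 2: Passing to the limit.} Consider a sequence of pairs $(s,\alpha)$, and numbers $B>0$ and $B_0$ that may vary along it. Suppose that the functions $(Y(r/s)-B_0)/B$ converge to $f(r)$ on an open interval of positive $r$. By concavity, their derivatives are bounded at a point of the interval. By \eqref{eq:B} and the monotonicity properties before it, the derivatives are then uniformly bounded on $S\cap\{|r|\ge r_0\}$ for every $r_0>0$. Vitali's theorem gives convergence in the interior of $S$. Dominated convergence in \eqref{eq:hankel} yields
\begin{equation}\label{eq:limit}
\frac{\Phi}{2B\sqrt{\pi s}}\to\cJ(f):=\frac1{2\pi\ii}\int_{\cH_1}e^rf'(r)\,dr,\qquad\frac{Y'(1/s)}{Bs}\to f'(1).
\end{equation}
Taking $B=1$ and $B_0=0$ proves that $\Phi$ is continuous. If $\alpha\to\infty$, then $W\to1$. By \eqref{eq:Yloc} we may then take $B=s^{-1/2}$, $B_0=0$, and $f=\sqrt r$. Since $\cJ(\sqrt r)=1/(2\sqrt\pi)$, this proves (c).

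\paragraph{Step 3: Parts (d), (a), and (b).} Let $\eps\to0$ and $s\omega\to0$. Passing to a subsequence, we assume $s\eps\to x\in[0,\infty]$. By \eqref{eq:real}, Step 2 applies with $B_0=\frac12$ and the following data.
\[
\begin{array}{c|c|c|c}
&B&f(r)&\cJ(f)\\ \hline
x=0&s^{-1/2}&\sqrt r&1/(2\sqrt\pi)\\
0<x<\infty&\sqrt\eps&\sqrt{1-r/x}\,\cot\big(\pi\sqrt{1-r/x}\big)&\frac{2x}\pi\sum_{j\ge1}j^2e^{-(j^2-1)x}\\
x=\infty&s\omega&-2/(\pi r)&2/\pi
\end{array}
\]
In the middle row we used the partial fractions $f'(r)=\frac{2x}\pi\sum_{j\ge1}j^2(r+(j^2-1)x)^{-2}$. In each row, \eqref{eq:limit} gives (d). Since $\cJ(f)$ and $f'(1)$ are positive, it also gives (a) along the subsequence.

For (a), it suffices to show that every sequence has a subsequence along which the three quantities are comparable. It remains to consider sequences for which $\eps$ or $s\omega$ is bounded below. Take $B=\sqrt{W/s}$ and $B_0=0$. The rescaled functions lie in $\cB$ and are at most $\sqrt r$, so a subsequence converges to some $f\in\cB$ with $f\le\sqrt r$. We have $f\not\equiv0$: use the first part of \eqref{eq:Yloc} if $\eps$ is bounded below, and the second if $s\omega$ is. So the measure $\sigma$ of $f$ is nonzero, and both $f'(1)$ and $\cJ(f)=\int ue^{-u}\sigma(du)$ are positive. By \eqref{eq:limit}, the first two quantities in (a) are comparable to $\sqrt W$. By Lemma~\ref{lem:orbit}(c), so is the third.

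For bounded $s\omega$, (b) follows from (a), which gives $\Phi\lesssim\sqrt W$. For large $s\omega$, we use \eqref{eq:hankel}. By \eqref{eq:Yloc} and Cauchy's estimate, $Y'(r)=\frac12\sqrt{W/r}\,(1+O(|r|/\omega))$ for $|r|\le\kappa\omega$. On the rest of $\cH_s$, we have $|Y'|\lesssim\sqrt{W/\omega}$ by \eqref{eq:B}, so this estimate holds on all of $\cH_s$. Integrating it proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:comp}}

Both $T$ and $Y_N$ are $A$-seeds for a common $A=A(K)$. Let $Z_i=\prod_{j=i}^{N-1}|F_j+Y_j|$, with $Z_N=1$. Since $F_j^2-Y_j^2=F_{j+1}-Y_{j+1}$, we have
\begin{equation}\label{eq:diff}
|F_i-Y_i|=\frac{|T-Y_N|}{Z_i}\lesssim\frac{|r|}{\beta Z_i}.
\end{equation}
This holds on $S$ by \eqref{eq:B}, and for $i\ge1$ also on $|r|\le\kappa\omega$. We will use $q(p_N)/p_N\gtrsim\beta$.

\paragraph{Step 1: Small $r$.} Let $|r|\le\kappa\omega$. By Lemmas~\ref{lem:seed} and~\ref{lem:orbit}(a), $Z_1\ge\frac34\Pi_N\gtrsim\beta/\alpha$. Lemma~\ref{lem:orbit}(c) gives $\alpha/W\lesssim\omega$. Hence, by \eqref{eq:Yloc} and \eqref{eq:diff},
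\[
\Big|\frac{F^2}{Y^2}-1\Big|=\frac{|F_1-Y_1|}{|Y^2|}\lesssim\frac\alpha{W\beta^2}\lesssim\frac\omega{\beta^2}.
\]
The function $F^2/Y^2$ is analytic on the disk and equals $\gamma$ at $0$. So $|\gamma-1|\lesssim\omega/\beta^2\lesssim\sqrt{\delta_h}$. The constants so far do not depend on $K_0$, which we now take large enough that $|F^2/Y^2-1|\le\frac12$. Schwarz's lemma gives $F^2/Y^2=\gamma+O(|r|/\beta^2)$. For small $\kappa$, \eqref{eq:Yloc} also gives $|Y(r)|\asymp|r|Y'(|r|)$. Therefore
\begin{equation}\label{eq:near}
|F-\sqrt\gamma\,Y|\lesssim|r|^2\beta^{-2}\,Y'(|r|)\qquad(r\in S,\ |r|\le\kappa\omega).
\end{equation}

\paragraph{Step 2: A lower bound for the products.} We claim that
\begin{equation}\label{eq:sum}
\sum_{i=1}^NZ_i\gtrsim\frac\beta{\omega+|r|}\qquad(r\in S).
\end{equation}
Let $\xi=\sqrt{12A(|r|+\eps)}$, and let $i_0\ge1$ be the first index with $u_{i_0}\ge\xi$. Since $0\le p_{i_0-1}<\frac12+\xi$, we have $u_{i_0}\le\xi+2\xi^2$. By \eqref{eq:B} and Lemma~\ref{lem:seed}, $|F_j+Y_j|\ge2p_j(1-6A|r|w_j/p_j)$ for $j\ge1$. By Lemma~\ref{lem:orbit}(b), the subtracted terms with $j\ge i_0$ sum to at most $\frac12$. So Lemma~\ref{lem:orbit}(a) gives
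\[
Z_i\ge\frac{\Pi_N}{2\Pi_i}\gtrsim\frac{\beta p_i}{q(p_i)}\qquad(i_0\le i\le N).
\]
If $\xi\le1/(4K)$, then $u_{i_0}\le2\xi$ and $u_N>\beta\ge4\xi$. In this case
\[
\sum_{i=i_0}^N\frac{p_i}{q(p_i)}\ge\frac12\sum_{i=i_0}^N\frac{u_{i+1}-u_i}{(u_i^2+\eps)^2}\ge\frac12\int_{2\xi}^{4\xi}\frac{du}{(u^2+\eps)^2}\gtrsim\xi^{-3}\gtrsim\frac1{\omega+|r|}.
\]
If $\xi>1/(4K)$, then $p_{i_0}\lesssim\xi^2\lesssim\omega+|r|$. For $i_0\le N$, the single term $Z_{i_0}$ suffices, as $q(p_{i_0})\le p_{i_0}^2$. For $i_0>N$, the term $Z_N=1$ suffices, as $\beta<p_N<p_{i_0}$. This proves \eqref{eq:sum}.

\paragraph{Step 3: Contraction in the upper half-plane.} The following argument is a quantitative form of the Schwarz--Pick lemma. Let $r\in S$ with $\tau=\Im r>0$, and put $D_i=\sqrt{\Im F_i\,\Im Y_i}$. For $i<N$ we have $2\Re F_i\,\Im F_i=\tau+\Im F_{i+1}$, and likewise for $Y_i$. Hence
\[
|F_i+Y_i|\,D_i\ge2\sqrt{\Re F_i\,\Re Y_i}\;D_i=\sqrt{(\tau+\Im F_{i+1})(\tau+\Im Y_{i+1})}\ge\tau+D_{i+1}.
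\]
Multiplying by $Z_{i+1}$ and summing gives $Z_0D_0\ge\tau\sum_{i=1}^NZ_i$. With \eqref{eq:diff} and \eqref{eq:sum}, we obtain
\begin{equation}\label{eq:pick}
|F-Y|\lesssim\frac{|r|(\omega+|r|)}{\beta^2}\cdot\frac{\sqrt{\Im F\,\Im Y}}{\tau}.
\end{equation}
At $r=\ii x$ with $0<x\le2\beta^2$, this gives $\Im F\le\Im Y+O(\sqrt{\Im F\,\Im Y})$, and so $\Im F\lesssim\Im Y$. Thus $xF'(x)\le\Im F(\ii x)\lesssim xY'(x)$. Now \eqref{eq:B} and \eqref{eq:pick} give
\begin{equation}\label{eq:far}
|F-Y|\lesssim|r|(\omega+|r|)\beta^{-2}\,Y'(|r|)\qquad(r\in S,\ |r|\le2\beta^2),
\end{equation}
where the case $\Im r\le0$ follows by symmetry and continuity.

\paragraph{Step 4: Derivatives.} If $|\arg r|\le2\pi/3$, the disk of radius $|r|/4$ about $r$ lies in $S$, and $Y'(|r'|)\asymp Y'(|r|)$ for $r'$ in this disk. For $|r|\le\kappa\omega/2$, the lemma follows from Cauchy's estimate and \eqref{eq:near}. For larger $|r|$, it follows from Cauchy's estimate, \eqref{eq:far}, and $|(\sqrt\gamma-1)Y'(r)|\lesssim\omega\beta^{-2}Y'(|r|)$. \qed

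\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:exp}}\label{app:main}

\paragraph{Pairs that are not regular.} We use Darboux's method in the following standard form \cite[Chapter VI]{fs}. If $V$ is analytic and bounded on $|\zeta|<1+\kappa$, then
\begin{equation}\label{eq:darboux}
-[\zeta^{l+1}]\sqrt{1-\zeta}\,V(\zeta)=\frac1{2\sqrt{\pi l^3}}\Big(V(1)+\sum_{j=1}^{J-1}\frac{V_j}{l^j}+O(l^{-J})\Big).
\end{equation}
The $V_j$ and the implied constant are bounded in terms of $J$, $\kappa$, and $\sup|V|$.

If $(h+1)\beta\le K_0$, then $h$ takes finitely many values and $\beta$ lies in a compact set. By induction, $R_h$ and its simple zero $t_h$ depend continuously on $\beta$. Lemma~\ref{lem:sing} and compactness show that $R_h(t)/(t(t-t_h))$ is analytic, bounded, and free of zeros for $|t|>t_h/(1+\kappa)$, including $t=\infty$. Let $V(\zeta)$, with $\zeta=t_h/t$, be its square root with $V(0)=1$. Then $v_h=t-t\sqrt{1-\zeta}\,V(\zeta)$ and $V(1)^2=R_h'(t_h)/t_h\asymp1$. Since $\delta_h\asymp L_h\asymp1$, formula \eqref{eq:darboux} proves Theorem~\ref{thm:exp}, and also $c_{l,h}=M_{l,h}(1+O(1/l))$ for all $l\ge1$. If $t_h>m$, then $a_h-\frac14\asymp1$ and $\lambda_h\lesssim1$. By Lemma~\ref{lem:phi}(b), the fraction in Theorem~\ref{thm:main} is then $1+O(1/l)$, so that theorem holds as well.

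\paragraph{Theorem~\ref{thm:main} for regular pairs.} Let $s=l/\lambda_h$. By \eqref{eq:gamma}, the claim is
\begin{equation}\label{eq:goal}
\frac{bl}k\,\rho_h^l\,c_{l,h}=\sqrt\gamma\,\frac{\Phi(s,\alpha)}{2\sqrt{\pi s}}\,\big(1+O(1/l)\big).
\end{equation}
For bounded $l$, we have $c_{l,h}\asymp d_l\asymp n(bn)^l$, $\rho_h^{-1}\asymp bn$, and $\Phi\asymp1$ by Lemma~\ref{lem:phi}(a). So the left side and the main term on the right are both $\asymp\beta$, and we may assume that $l$ is large.

Since $y_h=t-v_h$, the left side of \eqref{eq:goal} equals $\frac1{2\pi\ii}\oint y_h'(t)(t/t_h)^l\,dt$, taken over a large circle. For $|r|\le\kappa\beta^2$,
\[
\log(T(r)/t_h)=r/\lambda_h+O(|r|^2/\beta^4).
\]
Choose $\kappa\le1$ so that the error is at most $|r|/(4\lambda_h)$ and $|T(r)|\ge\frac{1+2\theta}3t_+$. Let $\cH$ be the part of $\cH_s$ with $|r|\le\kappa\beta^2$. By Lemma~\ref{lem:cont}, we can deform the circle into $T(\cH)$, closed by a circular arc about $0$ that avoids the positive axis. This arc has radius at most $e^{-\kappa'}t_h$. Its distance from the boundary of the domain in Lemma~\ref{lem:cont} is $\gtrsim\beta$, so $y_h'=O(1)$ on it. Hence
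\begin{equation}\label{eq:contour}
\frac{bl}k\,\rho_h^l\,c_{l,h}=\frac1{2\pi\ii}\int_{\cH}F'(r)\Big(\frac{T(r)}{t_h}\Big)^ldr+O(\beta e^{-\kappa'l}).
\end{equation}
On $\cH$ we have
\[
|T/t_h|^l\lesssim e^{-s|r|/4},\qquad\big|(T/t_h)^l-e^{sr}\big|\lesssim\frac{(s|r|)^2}l\,e^{-s|r|/4}.
\]
Since $|r|\ge1/s$ there, \eqref{eq:B} and Lemma~\ref{lem:comp} give
\[
|Y'(r)|\le9Y'(1/s),\qquad|F'(r)-\sqrt\gamma\,Y'(r)|\lesssim\frac{s|r|}l\,Y'(1/s).
\]
We may therefore replace the integrand by $\sqrt\gamma\,Y'(r)e^{sr}$, and then $\cH$ by $\cH_s$, with total error $O(Y'(1/s)/(ls))$. By \eqref{eq:hankel}, the resulting integral is the main term of \eqref{eq:goal}. By Lemma~\ref{lem:phi}(a), this term is $\asymp Y'(1/s)/s\gtrsim s^{-1/2}\asymp\beta/\sqrt l$. So both errors have relative size $O(1/l)$.

\paragraph{Theorem~\ref{thm:exp} for regular pairs.} By \eqref{eq:scales}, $s\omega\asymp l/L_h$ and $L_h\gtrsim1$. If $l/L_h$ is bounded, it suffices to know that $c_{l,h}\lesssim M_{l,h}$. This follows from Theorem~\ref{thm:main} and $\Phi\lesssim\sqrt W$. So let $s\omega$ be large.

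On $|r|\le\kappa\omega$, use the variable $u=\lambda_h\log(T(r)/t_h)=r+O(|r|^2/\beta^2)$. By \eqref{eq:Yloc} and Step 1 of the proof of Lemma~\ref{lem:comp},
\[
\frac{dF}{du}=\frac12\sqrt{\frac{\gamma W}u}\;V(u/\omega),
\]
where $V$ is analytic and $O(1)$ on a disk of fixed radius, $V(0)=1$, and $V$ does not depend on $l$. Expand $V(\zeta)=\sum_{j<J}V_j\zeta^j+O_J(|\zeta|^J)$. Since $(T/t_h)^l=e^{su}$, Hankel's formula shows that this part of \eqref{eq:contour} equals
\[
\frac12\sqrt{\frac{\gamma W}s}\,\Big(\sum_{j=0}^{J-1}\frac{V_j}{\Gamma(\frac12-j)}(s\omega)^{-j}+O_J\big((s\omega)^{-J}\big)\Big).
\]
On the rest of $\cH$, we have $|F'|\le9F'(\kappa\omega)\lesssim\sqrt{W/\omega}$, which gives a relative contribution $O(e^{-\kappa's\omega})$. The last term of \eqref{eq:contour} has relative size $O_J(l^{-J})$. By \eqref{eq:gamma}, the term $j=0$ corresponds to $M_{l,h}$. The theorem follows with $e_j=\sqrt\pi\,V_j(\lambda_h/\omega)^j/\Gamma(\frac12-j)$. \qed

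\subsection{Proof of Theorem~\ref{thm:ratio} and Corollary~\ref{cor}}\label{app:ratio}

Since $t_-/t_+\le1-1/(K+2)$, we can apply \eqref{eq:darboux} to $v_\infty$. It gives
\[
d_l=\frac k{2b}\sqrt{\frac{\lambda_\infty}{\pi l^3}}\;\rho_\infty^{-l}\,\big(1+O(1/l)\big).
\]
For regular pairs and large $l$, \eqref{eq:goal} thus yields
\begin{equation}\label{eq:ratio}
\frac{c_{l,h}}{d_l}=\sqrt{\frac{\gamma\lambda_h}{\lambda_\infty}}\;e^{-l\delta_h}\,\Phi(l/\lambda_h,a_h)\,\big(1+O(1/l)\big).
\end{equation}
Now \eqref{eq:two} follows from Lemma~\ref{lem:phi}(a), since $s\eps\asymp l\delta_h$ and $\eps^{-1/2}\asymp\delta_hL_h$. For the other pairs and large $l$, both sides of \eqref{eq:two} are $\asymp e^{-l\delta_h}$. For bounded $l$, both are $\asymp1$.

In each of the cases (a)--(c), we have $(h+1)\beta\to\infty$. So the pair is eventually regular, $\delta_h\to0$, and
\begin{equation}\label{eq:delta}
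\lambda_h=\lambda_\infty(1+O(\delta_h)),\qquad\eps=a_h-\tfrac14=\lambda_\infty\delta_h(1+O(\delta_h)).
\end{equation}
In particular, the square root in \eqref{eq:ratio} tends to $1$. It remains to locate $a_h$.

For any $\alpha>1/4$, iterating $\log p_{i+1}=2\log p_i+\log(1+\alpha/p_i^2)$ shows that $G(\alpha)$ exists and that
\begin{equation}\label{eq:G}
0\le2^jG(\alpha)-\log p_{j+1}\le\alpha/p_{j+1}^2\le1/p_{j+1}\qquad(j\ge0).
\end{equation}
So $G>0$ and $G(\alpha)=\log\alpha+O(1/\alpha)$. For $\eps\le1$, take for $j$ the first index with $p_j\ge1$. Then Lemma~\ref{lem:orbit}(d) gives
\begin{equation}\label{eq:Gsmall}
-\log_2G(\alpha)=\pi/\sqrt\eps+O(1).
\end{equation}
Each $p_j$ is a polynomial in $\alpha$ with nonnegative coefficients, so $G$ is convex in $\log\alpha$. Being positive and tending to $0$ at $1/4$, it is a continuous increasing bijection onto $(0,\infty)$.

For $\alpha=a_h$, we have $p_{h+1}=t_h\in[2\beta,2\beta+1]$. If $\beta\to\infty$, then $\lambda_\infty\sim(2\beta)^2$, and \eqref{eq:G} gives
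\[
G(a_h)=2^{-h}\big(\log(2\beta)+O(1/\beta)\big)\sim2^{-\eta}.
\]
In case (a), this implies $a_h\to\infty$ and $\log a_h=2^{-h}\log(2\beta)+o(1)$. The claims follow from \eqref{eq:ratio}, \eqref{eq:delta}, and Lemma~\ref{lem:phi}(c). In case (b), it implies $a_h\to G^{-1}(2^{-\eta_0})$, and we use the continuity of $\Phi$.

In case (c), $\beta$ may be bounded. But $p_{h+1+j}\ge t_h+j\beta^2\ge2+2\beta$ for some $j=j(K)$, so \eqref{eq:G} still gives $G(a_h)\asymp2^{-\eta}$. By \eqref{eq:Gsmall}, $\pi/\sqrt\eps=\eta+O(1)$, and \eqref{eq:delta} gives the formula for $\delta_h$. The condition $l=o(\beta^2\eta^3)$ means that $s\omega\to0$, so Lemma~\ref{lem:phi}(d) applies. The function $e^x\Theta(x)$ is continuous and positive, tends to $1$ at $0$, and is asymptotic to $4x^{3/2}/\sqrt\pi$ at infinity. As $s\eps\sim l\delta_h$, we get $\Phi\sim e^{l\delta_h}\Theta(l\delta_h)$. This proves Theorem~\ref{thm:ratio}.

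For Corollary~\ref{cor}, note that $\mathbb P(H\le h)=c_{l,h}/d_l$. In (a), Theorem~\ref{thm:ratio}(a) gives $l\delta_h=l^{1-\vartheta(2-2^{-h})+o(1)}$ for fixed $h$. This tends to $0$ if $h>x$ and to $\infty$ if $h<x$. In (b), the probability tends to $0$ if $\eta\to-\infty$ and to $1$ if $\eta\to+\infty$, by Theorem~\ref{thm:ratio}(a) and (c). In (c), we have $\eta\sim x\sqrt{l/\lambda_\infty}\to\infty$, so $l\delta_h\to\pi^2/x^2$ and $l=o(\beta^2\eta^3)$. \qed

\paragraph{Size measured by all nodes.} With $t=1/(2z)$, the recursion in \cite[Lemma 4]{bodini} becomes \eqref{eq:rec} with $a(t)=1+t-t^2$. At $t=1/(2\tilde\rho_h)\in[1,\frac32)$ we therefore have $p_{h+1}=t$ for $\alpha=a(t)$. Here $\eps=(\frac32-t)(t+\frac12)\le1$, so Lemma~\ref{lem:orbit}(d) gives $h=\pi/\sqrt\eps+O(1)$. Hence $\tilde\rho_h=\frac13+\frac{\pi^2}{9h^2}+O(h^{-3})$.

\end{document}
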